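# How Many Local Training Steps Are Useful? Tight Bounds for Distributed Ridge Regression with Gaussian Power-Law Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much communication can be saved by τ local gradient evaluations per round. The setting is overparameterized ridge regression in the high-dimensional limit. Each of N agents holds m Gaussian samples, whose common covariance has unknown eigenvectors and polynomially decaying eigenvalues σ₁ ≥ σ₂ ≥ ⋯. On the complete graph, the optimal number of rounds per digit of accuracy, rounded up, is of order 1 + √κ/min{τ, τ\*}. Here κ is the effective condition number and τ\* = √(σ₁/σₘ) ln N. The lower bound covers every algorithm that accesses the data through local gradients, with no restriction on query points or messages. It is attained by a new method that extrapolates local ADMM-type subproblems across several penalties. For decay faster than quadratic, the same complexity is attained on every connected graph, up to an additive diameter term and a polylogarithmic factor in N.**

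## I. Introduction

When agents train a model together, exchanging it often costs much more than updating it. *Local training* responds by placing τ gradient steps between consecutive communication rounds [2]. Ren, Bastianello, Johansson and Parisini [1] built this idea into the distributed ADMM, and showed on regular graphs that the resulting algorithm, LT-ADMM, converges exactly. Their experiments raise further questions. Increasing τ helps at first and then stops helping, and better connectivity need not help at all. What is a local step worth, and when does its value run out?

Existing theory gives two kinds of answers. The first concerns the worst case. Local steps accelerate particular algorithms [3]–[5], but for unrelated costs they do not improve the optimal order of the number of rounds [6], [7]. The second assumes similar costs, so that a local Hessian can act as a preconditioner [8]–[10]. With random samples, a debiased local solve approximates the regularized inverse covariance, provided that the effective dimension is below the sample size [11], [12]. Related preconditioners are analyzed in [13].

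The lower bounds of [6], [7] use specially constructed costs, so they do not give the limits of local training for a given data distribution. Average-case optimality has been studied on a single machine [14], where all steps count alike.

In this paper we answer the question for high-dimensional, overparameterized ridge regression with Gaussian features and a power-law spectrum. We provide the following contributions:

- We propose an algorithm that converts local steps into a proportional saving of rounds, up to the threshold τ\*. It gains a factor of order ln N over the bound obtained with one debiased solve per agent.
- We prove a matching lower bound for all gradient-based algorithms, including LT-ADMM with any local solver that uses full gradients. Steps beyond τ\* save at most a constant factor.
- For decay faster than quadratic and small regularization, we show that the topology affects the complexity by at most a polylogarithmic factor in N.

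## II. Problem Formulation and Algorithm Design

### A. Problem formulation

A connected, undirected graph $\mathcal G$ joins $N\ge2$ agents. Their goal is to minimize

$$F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1{2m}\|A_ix-b_i\|^2+\frac\mu2\|x\|^2,\tag{1}$$

where $A_i\in\mathbb R^{m\times n}$ and $\mu\in(0,1]$. We write $H_i=A_i^TA_i/m$, $H=\frac1N\sum_iH_i$ and $M=Nm$.

**Assumption 1:** We have $n=\omega m$ for an integer $\omega\ge4N$, and

$$\Sigma=U\operatorname{diag}\{\sigma(j/m)\}_{j=1}^nU^T,\qquad A_i=X_i\Sigma^{1/2},\qquad b_i=A_iw+e_i .$$

Here $U$ is a uniformly random orthogonal matrix, and $X_i,e_i$ have standard Gaussian entries, all independent. Moreover, $w=Uw_0$ for a deterministic $w_0$ with $\|w_0\|\le1$.

**Assumption 2:** The profile $\sigma:[0,\omega]\to(0,1]$ is Lipschitz and nonincreasing, with $\sigma(0)=1$. For some $\beta\ge\alpha>1$ and $B\ge1$,

$$\frac{\sigma(v)}{\sigma(u)}\ge\frac1B\Big(\frac uv\Big)^\beta\quad(0<u\le v),\qquad \frac{\sigma(v)}{\sigma(u)}\le B\Big(\frac uv\Big)^\alpha\quad(1\le u\le v).$$

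For example, $\sigma(u)=(1+su)^{-\alpha}$ qualifies for every $s\ge1$, with $\beta=\alpha$ and $B=2^\alpha$.

A *$(k,\tau)$-algorithm* runs for $k$ rounds. In each round, every agent $i$ evaluates $\nabla f_i$ at up to $\tau$ points and then exchanges messages with its neighbors. Query points, messages and the output $\hat x$ are arbitrary measurable, possibly randomized, functions of the information available to the agent. The algorithm knows the model parameters, but sees the data only through gradients.

Throughout, "w.h.p." means with probability tending to one as $m\to\infty$, with $N,\omega,\sigma,\mu,k,\tau$ fixed. Positive constants $c,C$ depend only on $\alpha,\beta,B$. Constants $c',C'$ may also depend on $N,\omega,\sigma,\mu$, but never on $m,k,\tau$.

### B. Algorithm design

For the costs (1), the local ADMM problem of [1] is a linear system with a matrix of the form $H_i+\rho$. Define the normalized effective dimension

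$$d(\lambda)=\int_0^\omega\frac{\sigma(u)}{\sigma(u)+\lambda}\,du .$$

If $\eta=1-d(\lambda)>0$, then $\eta(H_i+\eta\lambda)^{-1}$ is a nearly unbiased estimate of $(\Sigma+\lambda)^{-1}$ [11], [12]. This requires $\lambda$ to be at least of order $\sigma(1)$. We reach smaller values by extrapolation.

Choose an integer $\ell\ge1$ and $\lambda\ge C_0\sigma(1)$, where $C_0$ is fixed in Section III-A. For $j=1,\dots,\ell$, set

$$\lambda_j=\lambda(1+j/\ell),\qquad \eta_j=1-d(\lambda_j),\qquad \rho_j=\eta_j\lambda_j,\qquad \theta=\lambda/\ell^2 .$$

Take the Chebyshev–Markov rational function

$$Q(x)=\frac{\prod_j(\sqrt{\lambda_j}+\mathrm i\sqrt x)^2+\prod_j(\sqrt{\lambda_j}-\mathrm i\sqrt x)^2}{2\prod_j(x+\lambda_j)},$$

and define weights $\gamma_j$ by the partial fraction expansion

$$\frac{1-Q(x)/Q(-\theta)}{x+\theta}=\sum_{j=1}^\ell\frac{\gamma_j}{x+\lambda_j}.\tag{2}$$

The choice of $C_0$ ensures $\eta_j\ge1/2$. Chebyshev approximation therefore gives polynomials $h_j$ with

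$$\max_{0\le x\le2+\lambda}|1-(x+\rho_j)h_j(x)|\le\delta:=\frac{50^{-\ell}}{16},\qquad \deg h_j\le C\ell\sqrt{1+1/\lambda}.\tag{3}$$

Let $h=\sum_j\gamma_j\eta_jh_j$ and $R=\frac1N\sum_ih(H_i)$. Since $H_iv=\nabla f_i(v)-\nabla f_i(0)-\mu v$, applying $h(H_i)$ to a vector takes $\deg h$ local gradients.

**Algorithm 1** Extrapolated local training (complete graph).

**Input:** the polynomial $h$.

1. Average the vectors $\nabla f_i(0)$.
2. From $x=0$, run conjugate gradients on $(H+\mu)x=-\nabla F(0)$ with preconditioner $R$. Each iteration uses two rounds:
   - *Local training:* each agent applies $h(H_i)$ to the residual, and the results are averaged.
   - *Global step:* each agent applies $H_i$ to the search direction, and the results are averaged.

We also allow $h=1$, which gives ordinary conjugate gradients.

*Remark 1:* Extrapolation amplifies sampling fluctuations exponentially in $\ell$, while averaging reduces them by $\sqrt N$. This permits $\ell$ of order $\ln N$. Estimating functions of $\Sigma$ from too few samples to estimate $\Sigma$ itself is an idea also found in [15].

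## III. Convergence Analysis

Define

$$\kappa=\frac1{\mu+\sigma(N)},\qquad \tau^*=\frac{\ln N}{\sqrt{\sigma(1)}},\qquad T=\frac{\sqrt\kappa}{\min\{\tau,\tau^*\}} .$$

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $\tau\ge1$.

(a) Let $\mathcal G$ be complete and $\varepsilon\in(0,1/2]$. With a suitable $h$ of degree at most $\tau$, Algorithm 1 attains $\|\nabla F(\hat x)\|\le\varepsilon$ w.h.p. within $C(1+T)\ln(1/\varepsilon)$ rounds.

(b) If $T\ge C$, then on any graph and for every $k$, every $(k,\tau)$-algorithm satisfies
$$\|\nabla F(\hat x)\|\ge c'e^{-Ck/T}\quad\text{w.h.p.}$$

**Theorem 2:** Let Assumptions 1 and 2 hold with $\alpha>2$, and let $\mathcal G$ have diameter $D$. For every $\tau\ge1$ and $\varepsilon\in(0,1/2]$, some $(k,\tau)$-algorithm attains $\|\nabla F(\hat x)\|\le\varepsilon$ w.h.p. with
$$k\le(\ln 8N)^C(D+T)\ln(1/\varepsilon).$$

*Remark 2:* Both algorithms send at most one vector per link, direction and round. If $\alpha>2$ and $\mu\le\sigma(N)$, then $D\le N\le C\sqrt{\kappa\sigma(1)}\le CT\ln N$. In that case every connected graph is within a polylogarithmic factor of the complete graph.

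We first prove Theorem 1(a). For part (b), we reduce an arbitrary algorithm to a matrix polynomial, and then to a scalar polynomial. The central step, Lemma 5, bounds the growth of this polynomial in terms of the rounds alone.

### A. Preliminaries

Let $1\le v\le N$ and $c_0\in(0,1/2]$. Splitting the integral at $c_0v/2$ and $v$, Assumption 2 gives

$$d(\lambda)\le\frac{c_0v}2+\frac{Bv\sigma(v)}\lambda\Big((2/c_0)^\beta+\frac1{\alpha-1}\Big).$$

Hence there is $C_0\ge1$ such that $d(\lambda)\le c_0v$ for $\lambda\ge C_0\sigma(v)$.

By [16], the sample covariance of $r$ Gaussian vectors with covariance $\Xi\preceq I$ has error at most $C(\sqrt{\operatorname{tr}\Xi/r}+\operatorname{tr}\Xi/r)+o(1)$ in operator norm, with probability tending to one as $r\to\infty$. Apply this to $\Xi=\Sigma(\Sigma+\lambda)^{-1}$, and fix $c_0$ small enough. Then any average $H^{(v)}$ of $v$ distinct local matrices satisfies, w.h.p.,

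$$\tfrac12(\Sigma+\lambda)\preceq H^{(v)}+\lambda\preceq\tfrac32(\Sigma+\lambda)\qquad\text{for all }\lambda\ge C_0\sigma(v).\tag{4}$$

Let $Z=\operatorname{col}\{A_i\}/\sqrt M$, $K=ZZ^T$ and $\mathcal X=\operatorname{range}Z^T$. Keep only the $4M$ leading eigendirections of $\Sigma$. The smallest singular value of an $M\times4M$ Gaussian matrix is at least $(1-o(1))\sqrt M$ w.h.p. [17]. Thus, w.h.p.,

$$\tfrac12\sigma(4N)\preceq K\preceq C,\qquad c/\kappa\preceq H+\mu\preceq C\ \text{ on }\mathcal X.\tag{5}$$

The minimizer of $F$ lies in $\mathcal X$, and every $H_i$ preserves $\mathcal X$.

By [18], the spectral distributions of $A_iA_i^T/m$ and $K$ converge to compactly supported laws $\nu_1$ and $\nu_N$. For $v\in\{1,N\}$ and $z\notin[0,\infty)$, the Cauchy transform $G_v(z)=\int(z-x)^{-1}d\nu_v(x)$ satisfies

$$z=\frac1{G_v}+\frac1v\int_0^\omega\frac{\sigma(u)}{1-\sigma(u)G_v}\,du .\tag{6}$$

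For nonreal $z$, taking imaginary parts gives $\frac1v\int|\sigma G_v|^2/|1-\sigma G_v|^2\,du<1$. If $\sigma(4v)|G_v|\ge1$, the integrand would be at least $1/4$ on $[0,4v]$. Therefore

$$|G_v(z)|\le1/\sigma(4v).\tag{7}$$

For $\rho>0$, (6) also shows that $-1/G_v(-\rho)$ is the unique positive solution $\lambda$ of

$$\rho=\lambda\,(1-d(\lambda)/v).\tag{8}$$

In particular, $\bar\mu:=-1/G_N(-\mu)$ satisfies $\bar\mu\le\max\{C_0\sigma(N),2\mu\}\le C/\kappa$.

### B. Convergence of Algorithm 1

**Lemma 1:** Fix $\lambda\ge C_0\sigma(1)$, and let $\eta=1-d(\lambda)$, $\rho=\eta\lambda$ and
$$Y_i=\eta(\Sigma+\lambda)^{1/2}(H_i+\rho)^{-1}(\Sigma+\lambda)^{1/2}.$$
Then, w.h.p., $\frac13\preceq Y_i\preceq2$ and $\|\frac1N\sum_iY_i-I\|\le C/\sqrt N$.

*Proof:* Condition on $U$, and use coordinates in which $\Sigma=\operatorname{diag}\{\sigma_j\}$. With $\Gamma=\Sigma^{1/2}(\Sigma+\lambda)^{-1/2}$ and $W_i=X_i\Gamma/\sqrt m$,

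$$Y_i^{-1}=\eta^{-1}W_i^TW_i+I-\Gamma^2 .$$

The first claim follows from (4) and $\eta\in[1/2,1]$. We also have, deterministically, $\|Y_i\|\le1+1/\lambda$, $\|Y_iW_i^T\|^2\le\|Y_i\|$ and $\|\Gamma\|_F^2\le m$.

*Mean.* By sign symmetry, $\mathbb EY_i$ is diagonal. Let $g_j$ be the columns of $X_i/\sqrt m$. A Schur complement gives

$$(Y_i)_{jj}=\frac{1+\sigma_j/\lambda}{1+\sigma_j\,g_j^T\big(\sum_{l\ne j}\sigma_lg_lg_l^T+\rho\big)^{-1}g_j}.$$

Given the other columns, the quadratic form has variance at most $2/(m\rho^2)$. Its conditional mean differs from $\frac1m\operatorname{tr}(A_iA_i^T/m+\rho)^{-1}$ by at most $1/(m\rho)$. By (8), it converges to $1/\lambda$ in $L^1$, uniformly in $j$. Hence $\|\mathbb EY_i-I\|\to0$.

*Fluctuation.* Let $\bar Y=\frac1N\sum_iY_i$. The Maurey–Pisier inequality [19] bounds $\mathbb E\|\bar Y-\mathbb E\bar Y\|$ by $\pi/2$ times the expected norm of the derivative of $\bar Y$ along an independent Gaussian copy $(X_i')$. With $L_i=Y_iW_i^T$ and $J_i=\Gamma Y_i$, this gives

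$$\mathbb E\|\bar Y-\mathbb E\bar Y\|\le\frac{\pi}{\eta N\sqrt m}\,\mathbb E\Big\|\sum_iL_iX_i'J_i\Big\| .$$

Condition on $(X_i)$. For unit vectors $u,v$, the Gaussian process $\sum_iu^TL_iX_i'J_iv$ has increments dominated by those of

$$\sqrt2\sum_i\big(\|J_i\|\langle\zeta_i,L_i^Tu\rangle+\|L_i\|\langle\zeta_i',J_iv\rangle\big),$$

where $\zeta_i,\zeta_i'$ are independent standard Gaussian vectors. We have $\|L_i\|_F^2\le m\|Y_i\|$ and $\|J_i\|_F^2\le m\|Y_i\|^2$. The Sudakov–Fernique inequality [17] therefore bounds the expected supremum by $2\sqrt{2Nm}\max_i\|Y_i\|^{3/2}$.

It follows that $\limsup_m\mathbb E\|\bar Y-\mathbb E\bar Y\|\le C/\sqrt N$. This norm is an $O(m^{-1/2})$-Lipschitz function of $(X_i)$, so Gaussian concentration completes the proof. □

**Lemma 2:** There is $c_1>0$ such that, if $\ell=1$ or $\ell\le c_1\ln N$, then w.h.p.
$$\tfrac17(\Sigma+\theta)^{-1}\preceq R\preceq4(\Sigma+\theta)^{-1}.$$

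*Proof:* We have $|Q(x)|\le1$ for $x\ge0$, and

$$Q(-\theta)=\cosh\Big(2\sum_j\operatorname{artanh}\sqrt{\theta/\lambda_j}\Big)\ge\cosh\sqrt2>2 .$$

So for $x\ge0$, the function (2) multiplied by $x+\theta$ lies in $[1/2,3/2]$. Computing its residues, and using $\lambda_j-\theta\ge\lambda/\ell$,

$$\sum_j|\gamma_j|\le\sum_j\frac{(8\ell)^\ell}{4\,(j-1)!\,(\ell-j)!}\le\frac\ell8(16e)^\ell\le50^\ell .$$

Apply Lemma 1 at each $\lambda_j$, and use (3) and $\theta\le\lambda_j$. Then, w.h.p.,

$$\Big\|(\Sigma+\theta)^{1/2}\Big(R-\sum_j\gamma_j(\Sigma+\lambda_j)^{-1}\Big)(\Sigma+\theta)^{1/2}\Big\|\le50^\ell\Big(\frac C{\sqrt N}+2\delta\Big).$$

This is at most $1/4$ if $\ell\le c_1\ln N$ and $c_1$ is small, which proves that case.

If $\ell=1$, then $\lambda_1=2\theta$ and $\gamma_1\in[1,3/2]$. The claim follows from (3) and $\frac13\preceq Y_i\preceq2$. □

*Proof of Theorem 1(a):* Let $t=\min\{\tau,\tau^*,\sqrt\kappa\}$, and let $C_1$ be a large constant. If $t\le C_1$, take $h=1$. By (5), the condition number on $\mathcal X$ is at most $C\kappa\le CC_1^2\kappa/t^2$.

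Otherwise, take

$$\theta=(C_1/t)^2,\qquad \ell=\big\lceil\sqrt{C_0\sigma(1)/\theta}\,\big\rceil,\qquad \lambda=\theta\ell^2 .$$

Since $t\le\tau^*$, either $\ell=1$ or $\ell\le2\sqrt{C_0}\ln N/C_1\le c_1\ln N$. By (3), $\deg h\le C(\ell+\theta^{-1/2})\le Ct/C_1\le\tau$.

Since $\theta\ge1/\kappa$, (4) and (5) give, as quadratic forms on $\mathcal X$,

$$c(H+\mu)\preceq\Sigma+\theta\preceq C\kappa\theta\,(H+\mu).$$

The matrix $R$ preserves $\mathcal X$. By Lemma 2, the preconditioned condition number there is at most $C\kappa\theta$.

In both cases the square root of the condition number is at most $C(1+T)$. Also $F(0)\le C$ w.h.p. The standard conjugate gradient bound now gives the claim. □

### C. Rewriting an arbitrary algorithm as a polynomial

Let $P_i$ project $\mathbb R^M$ onto the samples of agent $i$, and let $\xi=\operatorname{col}\{e_i\}/\sqrt M$. Then

$$H_i=NZ^TP_iZ,\qquad \nabla f_i(x)=H_i(x-w)+\mu x-NZ^TP_i\xi.\tag{9}$$

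The law of $K$ is invariant under orthogonal conjugation. By asymptotic freeness [20], [21], every noncommutative polynomial $p$ in $K,P_1,\dots,P_N$ satisfies $M^{-1}\operatorname{tr}p\to\varphi(p)$ in probability. Hence also $\xi^Tp\,\xi\to\varphi(p)$.

The limiting trace $\varphi$ gives $K$ the law $\nu_N$, and $\varphi(P_i)=1/N$. It vanishes on every product of trace-zero factors that are alternately functions of $K$ and combinations of the $P_i$. For polynomials we write $\|p\|^2=\varphi(p^*p)$. Left or right multiplication by a bounded element increases this norm by at most the operator norm of that element.

Every polynomial is a combination of *paths* $P_{i_0}KP_{i_1}\cdots KP_{i_r}$. Such a path has degree $r$, and a *switch* is an index $j$ with $i_j\ne i_{j-1}$. Let $\mathcal A_k$ be the span of the paths with at most $k$ switches, and let $\mathcal A_{-1}=\{0\}$.

The next lemma says that local steps add degree, while only communication adds switches. It is related to the block Krylov reduction of [22].

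**Lemma 3:** For all $k,\tau$ there is a polynomial $p=1-(K+\mu)q\in\mathcal A_{k+1}$, of degree at most $k\tau+1$, such that every $(k,\tau)$-algorithm has $\|\nabla F(\hat x)\|\ge c'\|p\|$ w.h.p.

*Proof:* Condition on the algorithm's randomness. Strengthen it by sharing all information after each round, and by revealing $w$ and all $Z^TP_i\xi$ at the start. By (9), each query $e$ of agent $i$ amounts to a product $H_iu_e$. We may assume that each agent's query vectors are orthonormal.

A query is *preceded* by all queries of earlier rounds, and by the earlier queries of the same agent. Let $E$ be a set of queries closed under predecessors. Its transcript $\mathcal T_E$ consists of the initial vectors and the pairs $(u_e,H_iu_e)$ for $e\in E$. Let $\mathcal S_E$ be their span. For a real polynomial $q$, write $v_q=Z^Tq\,\xi$. We use two facts.

*(i) If $u\perp\mathcal S_E$ is a unit vector determined by $\mathcal T_E$, then $\langle u,v_q\rangle\to0$ in probability.*

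The law of the data is invariant under orthogonal maps of $\mathbb R^n$, and $v_q$ transforms along with the data. Condition on the transcript one vector at a time. The conditional law remains invariant under the maps that fix all vectors seen so far. Hence $\mathbb E\langle u,v_q\rangle^2\le\mathbb E\|v_q\|^2/(n-O(1))\to0$.

*(ii) If $e\notin E$ and $E$ contains its predecessors, then $H_iu_e$ has distance at least $c'$ from $\mathcal S_E+\mathbb Ru_e$ w.h.p.*

Condition on $U$, on $\xi$, and on the other agents' data. Condition also on the products with $X_i$ and $X_i^T$ used to form $\mathcal T_E$. By Gaussian conditioning [23], $X_i$ equals its conditional mean plus $\Pi_L\tilde X\Pi_R$. Here $\tilde X$ is a fresh Gaussian matrix, and $\Pi_L,\Pi_R$ project away from the vectors already multiplied by $X_i^T$ and $X_i$, respectively.

Orthonormality of the queries gives $\|\Pi_R\Sigma^{1/2}u_e\|^2\ge\sigma(\omega)$. So $y=A_iu_e/\sqrt m$ has $\|\Pi_Ly\|\ge c'$ w.h.p. Given $y$ as well, $X_i^Ty$ is Gaussian, with variance $\|\Pi_Ly\|^2$ in all but $O(1)$ directions. Since $H_iu_e=\Sigma^{1/2}X_i^Ty/\sqrt m$, (ii) follows. The same argument separates each initial vector $Z^TP_i\xi$ from the span of $w$ and the previous ones.

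Now use the inner product $\langle q,q'\rangle_K=\varphi(q^*Kq')$. For a space $V$ of real polynomials, call a bounded random vector $u$ *$V$-confined* if $\langle u,v_q\rangle\to0$ in probability for every $q\perp_KV$. Left multiplication by $P_iK$ is symmetric for this inner product, and $H_iv_q=Nv_{P_iKq}$. Thus, if $u$ is $V$-confined, then $H_iu$ is $P_iKV$-confined.

For query $s$ of agent $i$ in round $r$, let $V_e$ consist of the elements of $P_i\mathcal A_r$ of degree at most $(r-1)\tau+s$. Put $V_E=\operatorname{span}\{P_i\}+\sum_{e\in E}V_e$. We claim that every bounded vector determined by $\mathcal T_E$ is $V_E$-confined.

For $E=\emptyset$, the direction of $w$ is independent of $\xi$, and $\langle v_{P_i},v_q\rangle\to\langle P_i,q\rangle_K$. The claim then follows from (i) and the separation of the initial vectors.

For the induction step, add $e$ to $E$. Applying the claim to the predecessors of $e$ shows that $H_iu_e$ is $V_e$-confined. By (ii), a bounded vector determined by the enlarged transcript is w.h.p. the sum of three terms:

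- a bounded combination of an orthonormal basis of $\mathcal S_E+\mathbb Ru_e$, which is determined by $\mathcal T_E$;
- a bounded multiple of $H_iu_e$;
- a bounded vector orthogonal to the enlarged span, to which (i) applies.

All three are $V_{E\cup\{e\}}$-confined, which proves the claim.

Let $V$ be the space for the set of all queries. Choose $q\in V$ to minimize $\|p\|_K$, where $p=1-(K+\mu)q$. Then $(K+\mu)p\perp_KV$ and $\langle1,p\rangle_K=\|p\|_K^2$. Since $\nabla F(\hat x)=(H+\mu)\hat x-Hw-v_1$,

$$\langle\nabla F(\hat x),v_p\rangle=-\|p\|_K^2+o_{\mathbb P}(1)(1+\|\hat x\|).$$

Moreover, $\|v_p\|\to\|p\|_K$ and $\mu\|\hat x\|\le\|\nabla F(\hat x)\|+\|\nabla F(0)\|$. Hence $\|\nabla F(\hat x)\|\ge\frac12\|p\|_K$ w.h.p. By (5), $\|p\|_K\ge c'\|p\|$. □

### D. Rank-one perturbations

We now work with the limiting trace. Define a linear map on words in $K,P_i$ by

$$\mathsf Lp=\sum_{p=aKb}\varphi(b)\,a,$$

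where the sum runs over the occurrences of $K$. This is a partial trace of Voiculescu's free difference quotient [24]; see [25] for related bounds. It lowers the degree and preserves each $\mathcal A_k$. Therefore

$$\Omega_tp:=(1-t\mathsf L)^{-1}p=\sum_{j\ge0}t^j\mathsf L^jp$$

is a polynomial in $t\in\mathbb C$, of degree at most $\deg p$.

From $\mathsf L(Kp)=K\mathsf Lp+\varphi(p)$ and $\mathsf L1=0$, we obtain

$$\Omega_t(Kp)=K\Omega_tp+t\,\varphi(\Omega_tp),\qquad \Omega_t1=1.\tag{10}$$

So $\Omega_t$ replaces $K$ by a rank-one perturbation, as if one feature of variance $t$ had been added to the data.

For scalar polynomials $g$ and $v\in\{1,N\}$, define

$$\mathsf L_vg(x)=\int\frac{g(x)-g(y)}{x-y}\,d\nu_v(y).$$

**Lemma 4:** We have $\|\mathsf L_v\|_{L^2(\nu_v)}\le3/\sigma(4v)$ and $\|\mathsf L\|\le3/\sigma(4N)$. Moreover, every polynomial $p$ satisfies

$$\frac1N\int_0^\omega\sigma(u)\,\|\Omega_{\sigma(u)}p\|^2\,du\le C\|p\|^2.\tag{11}$$

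*Proof:* For $z=x+\mathrm is$ with $s>0$,

$$\mathsf L_vg(z)=G_v(z)g(z)-\int\frac{g(y)}{z-y}\,d\nu_v(y).$$

By (7), $\nu_v$ has density at most $1/(\pi\sigma(4v))$. Convolution with $(x+\mathrm is)^{-1}$ has norm at most $2\pi$ on $L^2(\mathbb R)$. So the integral has $L^2(\nu_v)$ norm at most $2\|g\|/\sigma(4v)$. Using (7) for the other term and letting $s\to0$ proves the first bound.

Choose orthonormal bases of the trace-zero polynomials in $K$ and of the trace-zero combinations of the $P_i$. By freeness, their alternating products, together with $1$, form an orthonormal basis. Hence

$$p=\sum_aa\,g_a(K),\qquad \|p\|^2=\sum_a\|g_a\|_{L^2(\nu_N)}^2,$$

where $a$ ranges over $1$ and the alternating products ending in a $P$-factor.

In $\mathsf L(a\,g(K))$, an occurrence of $K$ inside $a$ contributes a coefficient $\varphi(g'(K)\,a'g(K))$. Here $a'$ is an alternating product that begins and ends with a $P$-factor, so the coefficient vanishes by freeness. Thus $\mathsf L(a\,g(K))=a\,(\mathsf L_Ng)(K)$. This bounds $\|\mathsf L\|$, and reduces (11) to the case $p=g(K)$.

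Let $t$ be real, and let $\Pi$ project $L^2(\nu_N)$ onto the constants. By (10), $\Omega_tg=g(x+t\Pi)1$. So $\|\Omega_tg\|^2=\int|g|^2d\nu^t$, where $\nu^t$ is the spectral measure of $x+t\Pi$ at the vector $1$. By the rank-one resolvent identity, its Cauchy transform is $G_N/(1-tG_N)$.

Multiplying (6) by $G_N$ and comparing Cauchy transforms gives

$$\frac1N\int_0^\omega\sigma(u)\,\nu^{\sigma(u)}\,du=x\,\nu_N(dx).$$

By (5), $\nu_N$ is supported in $[0,C]$, so (11) follows. □

**Lemma 5:** Let $r_0=\sigma(4)/6$ and $\Lambda=\sigma(4)/\sigma(4N)$. For every $p\in\mathcal A_k$, of any degree,

$$\|\Omega_tp\|\le(7\Lambda^2)^{k+1}\|p\|\qquad(t\in\mathbb C,\ |t|\le r_0).$$

*Proof:* We first invert $1-t\mathsf L$ for a single agent. We then show that the same formula works in general, up to terms with fewer switches.

*One agent.* Work in $L^2(\nu_1)$, with $\Pi$ again the projection onto the constants. We have $\mathsf L_1x-x\mathsf L_1=\Pi$ and $\mathsf L_1\Pi=0$. These identities and their adjoints show that $\mathsf L_1+\mathsf L_1^*$ and $\mathsf L_1\mathsf L_1^*$ commute with $x$. A bounded operator that commutes with $x$ is multiplication by a function, whose sup norm equals the operator norm.

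By Lemma 4, $\|t\mathsf L_1\|\le1/2$. Define

$$\psi=(1-t\mathsf L_1^*)^{-1}1=\big[(1-t\mathsf L_1)(1-t\mathsf L_1^*)\big]^{-1}1 .$$

The operator in brackets commutes with $x$, and its inverse has norm at most $4$. Also $\mathsf L_1\psi=t\mathsf L_1\mathsf L_1^*\psi$. Therefore

$$\|\psi\|_\infty\le4,\qquad \|t\mathsf L_1\psi\|_\infty\le1.\tag{12}$$

Since $\mathsf L_1$ preserves real functions, $\int g\psi\,d\nu_1=\int(1-t\mathsf L_1)^{-1}g\,d\nu_1$. It follows that, for every polynomial $g$,

$$\int\frac{g(x)-g(y)}{x-y}\,\psi(y)\,d\nu_1(y)=\mathsf L_1(1-t\mathsf L_1)^{-1}g(x).\tag{13}$$

Indeed, for $g=(z-x)^{-1}$ with $|z|$ large we have $\mathsf L_1g=G_1(z)g$, and both sides equal $gG_1/(1-tG_1)$. Expanding in $1/z$ gives (13) for all monomials.

*All agents.* Let $S=N\sum_iP_iKP_i$. Its diagonal blocks are $A_iA_i^T/m$, so $\varphi(g(S)P_i)=\frac1N\int g\,d\nu_1$. Checking on monomials gives

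$$\mathsf L(g(S)P_i)=(\mathsf L_1g)(S)P_i .$$

Define $\mathsf L^\psi p=\sum_{p=aKb}\varphi(b\,\psi(S))\,a$, which preserves each $\mathcal A_k$. The product rule gives

$$\mathsf L^\psi p=\mathsf L(p\,\psi(S))-p\,(\mathsf L_1\psi)(S).$$

This holds first for polynomial $\psi$, and extends to $\psi\in L^2(\nu_1)$ by Lemma 4 and continuity. Since $\|t\mathsf L\|\le\Lambda/2$, (12) gives $\|t\mathsf L^\psi\|\le2\Lambda+1$. Consequently $\|1+t\mathsf L^\psi\|\le4\Lambda$, and

$$\mathsf E:=1-(1+t\mathsf L^\psi)(1-t\mathsf L)\quad\text{satisfies}\quad\|\mathsf E\|\le7\Lambda^2 .$$

Write a path with $j$ switches as $a\,g(S)P_i$, where $a$ ends with the factor $K$ of its last switch. If $j=0$, take $a=1$. Any occurrence of $K$ within $a$ contributes to $\mathsf L$ and $\mathsf L^\psi$ a prefix with fewer than $j$ switches.

So, modulo $\mathcal A_{j-1}$, both maps act on $g$ alone. By (13), they act as $\mathsf L_1$ and $\mathsf L_1(1-t\mathsf L_1)^{-1}$, respectively. Hence $\mathsf E\mathcal A_j\subseteq\mathcal A_{j-1}$, and for $p\in\mathcal A_k$,

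$$\Omega_tp=\sum_{j=0}^k\mathsf E^j(1+t\mathsf L^\psi)p .$$

Summing the norms proves the lemma. □

### E. Main lower bound

*Proof of Theorem 1(b):* Take $p=1-(K+\mu)q$ from Lemma 3, and define the scalar polynomial

$$\Phi(t)=\bar\mu\,\varphi\big((K+\mu)^{-1}\Omega_tp\big).$$

By (10) and the definition of $\bar\mu$, we have $\Phi(t)=1-(t+\bar\mu)\varphi(\Omega_tq)$. Thus

$$\Phi(-\bar\mu)=1,\qquad \deg\Phi\le k\tau+1,\qquad |\Phi(t)|\le C'\|\Omega_tp\| .$$

Let $a=\sigma(4N)$, so that $a+\bar\mu\le C/\kappa$. Substituting $t=\sigma(u)$, and using (11) and the Lipschitz property of $\sigma$,

$$\int_a^1|\Phi(t)|^2dt=\int_0^{4N}|\Phi(\sigma(u))|^2|\sigma'(u)|\,du\le C'\|p\|^2.\tag{14}$$

For $b>a$, every polynomial $\Psi$ of degree at most $r$ satisfies

$$|\Psi(-\bar\mu)|\le\frac{r+1}{\sqrt{b-a}}\exp\Big(2r\sqrt{\frac{a+\bar\mu}{b-a}}\Big)\|\Psi\|_{L^2[a,b]}.\tag{15}$$

To see this, expand $\Psi$ in Legendre polynomials and apply Cauchy–Schwarz. The Legendre polynomial of degree $j$ has modulus at most $e^{js}$ at $\pm\cosh s$.

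*Case $\tau\le\tau^*$.* Since $T\ge C$, we have $a\le1/2$. Apply (15) to $\Phi$ with $b=1$. By (14),

$$1\le C'(k\tau+2)\,e^{C(k\tau+1)/\sqrt\kappa}\|p\|\le C'e^{Ck/T}\|p\| .$$

*Case $\tau>\tau^*$.* Now $T=\sqrt{\kappa\sigma(1)}/\ln N$. Assumption 2 gives $r_0\ge c\sigma(1)$ and $\Lambda\le BN^\beta$. Hence $T\ge C$ implies $a+\bar\mu\le r_0/4$.

Let $\Psi$ be the Taylor polynomial of $\Phi$ at zero of degree

$$r=\lceil(k+2)\log_2(7\Lambda^2)\rceil\le C(k+1)\ln N .$$

By Lemma 5 and Cauchy's estimates, $|\Phi-\Psi|\le C'\|p\|$ on $|t|\le r_0/2$. Together with (14), this gives $\|\Psi\|_{L^2[a,r_0/2]}\le C'\|p\|$. Applying (15) with $b=r_0/2$,

$$1\le|\Psi(-\bar\mu)|+C'\|p\|\le C'(r+1)\,e^{Cr/\sqrt{\kappa\sigma(1)}}\|p\|\le C'e^{Ck/T}\|p\| .$$

In both cases, Lemma 3 completes the proof. □

### F. General graphs

*Proof of Theorem 2:* We use recursive Chebyshev preconditioning (compare [13]) on growing neighborhoods of a root. Order the agents by their distance from the root, and let $H^{(j)}$ average the first $j$ local matrices. Along a breadth-first tree, the root can apply $H^{(j)}$ in at most $3\min\{j,D\}$ rounds.

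Set $j_0=1$ and $j_{l+1}=\min\{N,\lceil2j_l^{\alpha/2}\rceil\}$. Since $\alpha>2$, we reach $j_L=N$ with $L\le C\ln\ln 8N$. Define

$$\theta_l=C_0\sigma(j_l)+\mu,\qquad B_l=H^{(j_l)}+\theta_l .$$

We construct symmetric polynomials $R_l$ in the local matrices such that $\frac12B_l^{-1}\preceq R_l\preceq\frac32B_l^{-1}$ w.h.p. Let $t_l$ be the number of rounds needed to apply $R_l$. Local Chebyshev iteration gives $R_0$, with $t_0\le C(1+\theta_0^{-1/2}/\tau)$.

By (4), the spectrum of $R_lB_{l+1}$ lies in $[c\theta_{l+1}/\theta_l,C]$. Choose a polynomial $g$ of degree at most $C\sqrt{\theta_l/\theta_{l+1}}$ with $|1-xg(x)|\le1/2$ on this interval. Then $R_{l+1}=g(R_lB_{l+1})R_l$ has the required property, and

$$t_{l+1}\sqrt{\theta_{l+1}}\le C\big(t_l+\min\{j_{l+1},D\}\big)\sqrt{\theta_l}\le C\big(t_l\sqrt{\theta_l}+\sqrt{\sigma(1)}+D\sqrt\mu\big).$$

The last step uses $j_{l+1}\sqrt{\sigma(j_l)}\le C\sqrt{\sigma(1)}$. Iterating, and using $\theta_L\ge1/\kappa\ge\mu$,

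$$t_L\le C^{L+1}\big(\sqrt\kappa/\tau+\sqrt{\kappa\sigma(1)}+D\big)\le(\ln 8N)^C(T+D).$$

The matrix $R_L$ preserves $\mathcal X$, where $B_L$ and $H+\mu$ agree up to constant factors by (5). Conjugate gradients preconditioned by $R_L$ therefore needs $C\ln(1/\varepsilon)$ iterations, each costing at most $t_L+3D$ rounds. □

## IV. Comparison

We compare the bounds for $\sigma(u)=(1+su)^{-\alpha}$ and $\mu=\sigma(N)$ on the complete graph. Here $\kappa\asymp(sN)^\alpha$ and $\tau^*\asymp s^{\alpha/2}\ln N$. By [16], the Hessian dissimilarity $\Delta=\max_i\|H_i-\Sigma\|$ is of order $s^{-1/2}$.

**TABLE I.** Order of the number of rounds per digit, with sufficiently many local steps.

| Bound | Rounds |
|---|---|
| Worst-case optimal rate [6], [7] | $(sN)^{\alpha/2}$ |
| Similarity rate $\sqrt{\Delta/\mu}$ [6], [10] | $s^{-1/4}(sN)^{\alpha/2}$ |
| One debiased solve per agent (Lemma 2 with $\ell=1$; cf. [11]–[13]) | $N^{\alpha/2}$ |
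| Algorithm 1 (Theorem 1(a)) | $N^{\alpha/2}/\ln N$ |
| Lower bound for large $N$ (Theorem 1(b)) | $N^{\alpha/2}/\ln N$ |

Local training removes all dependence on $s$, which describes the part of the spectrum that one agent can resolve. On the rest of the spectrum it gains a factor of order $\ln N$, and no more.

*Remark 3:* Ignorance of the eigenvectors is essential. If $\Sigma$ were known and $\mu\ge\sigma(N)$, then (4) would make $\Sigma+\mu$ a preconditioner with bounded condition number.

Our constants are not optimized, and the gain from extrapolation is guaranteed only for very large $N$. The experiments of [1] use the logistic loss, so our theorems concern a quadratic counterpart of the effects observed there. We do not claim that LT-ADMM itself attains the bound.

## V. Conclusions

We have determined, up to constant factors, the communication that local gradients can save on the complete graph, for high-dimensional overparameterized ridge regression with Gaussian power-law data. The saving is proportional to τ until τ reaches $\sqrt{\sigma_1/\sigma_m}\,\ln N$, or until the number of rounds per digit becomes constant. For decay faster than quadratic and small regularization, every connected graph comes within a polylogarithmic factor of this optimum. Non-quadratic losses, per-sample stochastic gradients, and sparse graphs with slower spectral decay remain open.
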